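# Unpenalized Likelihood Regression over Bounded Measurable Functions with Randomized Covariate Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each covariate is known only through a probability distribution, nonparametric regression is an inverse problem, and existing estimators regularize it. We show that the likelihood can do this unaided. Suppose that the covariate distributions are known and have square integrable densities with respect to their average, and that the response is normal with known variance, Poisson, or binomial with at least two trials. We maximize the likelihood, with no penalty, over all measurable functions with values in a fixed compact interval. The maximizer satisfies a finite sample oracle inequality: its risk is bounded by the best trade-off between a ridge bias term and a ridge variance term. We characterize when the likelihood alone determines every regression function, and binary responses are the exception. An EM algorithm for a convex relaxation attains the same bound. For a class of measurement errors of order $\beta>d/2$ that includes the Laplace law, the estimator attains the minimax rate $n^{-2s/(2s+2\beta+d)}$ simultaneously for all smoothness levels $s\le\beta$, and this range cannot be enlarged. For normal errors and a normal design it is minimax for every $s$. Unknown design densities and missing covariates are also treated.

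**Keywords:** randomized covariate data, nonparametric maximum likelihood, self-regularization, oracle inequality, errors in variables, missing covariates.

## 1. Introduction

### 1.1. Likelihood regression with randomized covariates

Consider $n$ independent subjects. For subject $i$ we observe a response $y_i$ and a record $w_i$. The covariate $x_i\in\mathscr T$ is hidden, but its distribution $P_{w_i}$ given the record is known. Given $(x_i,w_i)$, the response has density $p(y|f^*(x_i))$ with respect to a measure $\omega$, where

$$p(y|t)=\exp\{yt-b(t)\}.$$

The log-likelihood of a regression function $f$ is

$$\ell(f)=\frac1n\sum_{i=1}^n\log\int p(y_i|f(x))\,P_{w_i}(dx).$$

Ma, Dai, Klein, Klein, Lee and Wahba (2010)[15] called this *randomized covariate data*. They estimated $f^*$ by maximizing $\ell(f)-\lambda J(f)/2$ over a reproducing kernel Hilbert space. They proved that a maximizer exists, approached the nonconvex optimization by quadrature and EM, and derived a cross validation rule for $\lambda$. They did not study the risk of the estimator theoretically.

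This paper asks what happens when the penalty and the Hilbert space are both removed. With exact covariates the fit interpolates the data, and hiding the covariates would seem to make matters worse. We prove that the unpenalized fit can instead be minimax optimal and adaptive.

The reason is easiest to see for normal responses. Write

$$\|f-f^*\|^2=\big(\|f\|^2-\|f^*\|^2\big)-2\langle f^*,f-f^*\rangle .$$

The first term is a difference between second moments of $y$, so it is small for any $f$ that fits the data. The second is one fixed linear functional. The difficulty of estimating it depends on the smoothness of $f^*$, and the roughness of $f$ plays no role.

### 1.2. Regularization and related problems

Fan and Truong (1993)[12] found the optimal rates for errors-in-variables regression, using deconvolution kernels. Delaigle, Hall and Qiu (2006)[8] and Proksch, Bissantz and Holzmann (2020)[18] treated Berkson errors. Berry, Carroll and Ruppert (2002)[4] used Bayesian splines, and Comte and Taupin (2007)[6] obtained adaptation by model selection. All of these use a bandwidth, a sieve, a penalty or a smoothing prior. The minimax rates in Section 4 are the familiar ones. What is new, to our knowledge, is that maximum likelihood over all bounded measurable functions attains them, and even that it is consistent.

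The closest statistical results concern the mixture estimator of Kiefer and Wolfowitz (1956)[14]. Polyanskiy and Wu (2020)[17] showed that it selects few atoms. Soloff, Guntuboyina and Sen (2021)[19] showed that its Wasserstein error for normal mixtures, logarithmic in general, is nearly $n^{-1/4}$ at a point mass. The latter situation corresponds to our model with identical $P_{w_i}$ and constant $f^*$.

In deterministic inverse problems, a norm constraint is known to regularize when its radius equals the norm of the solution; see Kaltenbacher and Klassen (2018)[13] and Clason and Klassen (2018)[5]. That radius is normally unavailable. Here the likelihood supplies it. Related effects occur in sign-constrained least squares (Meinshausen, 2013[16]) and phase retrieval (Demanet and Hand, 2014[9]). The use of strict convexity to turn weak convergence into strong convergence is classical (Visintin, 1984[22]).

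### 1.3. Outline of paper

Section 2 gives the oracle inequality and the consistency criterion, and Section 3 deals with computation. Sections 4 and 5 concern measurement error, and Section 6 concerns missing covariates. Section 7 discusses limitations. Proofs not given in the text are in the appendices.

## 2. Unpenalized likelihood estimation (theory)

Let $\mathscr T$ be a standard Borel space. Fix a compact interval $\Theta=[t_-,t_+]$ with midpoint $t_0$. Let $\mathcal F$ be the set of all measurable $f:\mathscr T\to\Theta$, and assume $f^*\in\mathcal F$.

The records may be random or fixed. Let $\Pi$ be the average of their $n$ distributions, and let $\mu=\int P_w\,\Pi(dw)$. Norms and inner products without subscripts are those of $L^2(\mu)$ or $L^2(\Pi)$.

ASSUMPTION A.1. The function $b$ is finite on $\mathbb R$, and the support of $\omega$ has at least three points.

ASSUMPTION A.2. For $\Pi$-almost every $w$, $P_w$ has a density $k_w$ with respect to $\mu$, and $\int\|k_w\|^2\,\Pi(dw)<\infty$.

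For fixed records, as in [15], A.2 always holds because $k_{w_i}\le n$.

A **relaxed function** is a Markov kernel $\nu$ from $\mathscr T$ to $\Theta$. Let $\mathcal R$ be the set of these, and identify $f\in\mathcal F$ with $\nu_x=\delta_{f(x)}$. Put

$$p_\nu(y|w)=\iint p(y|t)\,\nu_x(dt)\,P_w(dx),\qquad \ell(\nu)=\frac1n\sum_i\log p_\nu(y_i|w_i).$$

PROPOSITION 2.1. *Under A.1 and A.2, almost surely, $\ell$ is concave on $\mathcal R$ and attains its maximum there. If $\mu$ is nonatomic, this maximum is attained in $\mathcal F$.*

**Proof** See Appendix A. □

An **unpenalized estimate** is any maximizer of $\ell$ over $\mathcal R$ or over $\mathcal F$. Our bounds come from pathwise inequalities, so it does not matter how a maximizer is selected. We measure errors by

$$D^2(\nu)=\iint(t-f^*(x))^2\,\nu_x(dt)\,\mu(dx),\qquad H^2(\nu)=\iint\big(\sqrt{p_\nu}-\sqrt{p_{f^*}}\big)^2\,d\omega\,d\Pi .$$

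Thus $D(f)=\|f-f^*\|$. For a relaxed function, $D(\nu)$ bounds the error of its mean $x\mapsto\int t\,\nu_x(dt)$.

Define $Tv(w)=\int v\,dP_w$ and $S=T^*T$. By A.2, $S$ has finite trace. Denote its eigenvalues by $1=\kappa_1\ge\kappa_2\ge\cdots$. Let

$$g=2b'+b'''/b''.$$

For normal, Poisson and binomial responses, $g$ is an affine function of the mean $b'$. For $0<\alpha\le1$ set

$$A(\alpha)=\alpha+\alpha\big\langle g(f^*),(S+\alpha)^{-1}g(f^*)\big\rangle,$$

$$N(\alpha)=\sum_j\Big\{\log(1+\kappa_j/\alpha)+\log^2(1+\kappa_j/\alpha)\Big\},$$

$$R_n=\inf_{0<\alpha\le1}\Big\{A(\alpha)+\frac{N(\alpha)}{n\alpha}\Big\}.$$

The two terms in $R_n$ have the form of the usual bounds for the squared bias and the variance of ridge inversion of $T$ with parameter $\alpha$. Note that

$$\log(1+1/\alpha)\le N(\alpha)\le 2\operatorname{tr}(S)/\alpha. \tag{2.1}$$

Our main result says that the unpenalized estimate achieves the best $\alpha$, although $\alpha$ appears nowhere in its definition.

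THEOREM 2.2. *Under A.1 and A.2 there are a constant $C$, depending only on $\omega$ and $\Theta$, and a random variable $Z\ge0$ with $P(Z>z)\le2e^{-z/2}$, such that almost surely, for all $\nu\in\mathcal R$ and all $0<\alpha\le1$,*

$$D^2(\nu)+\frac{H^2(\nu)}{\alpha}\le C\Big\{A(\alpha)+\frac{N(\alpha)+Z}{n\alpha}\Big\}+\frac{16}{\alpha}\{\ell(f^*)-\ell(\nu)\}. \tag{2.2}$$

*In particular, every unpenalized estimate $\hat\nu$ satisfies $E\,D^2(\hat\nu)\le CR_n$.*

The theorem also applies to the penalized estimate $f_\lambda$ of [15], provided that its range is restricted to $\Theta$ and $f^*$ lies in the Hilbert space. Since $\ell(f^*)-\ell(f_\lambda)\le\lambda J(f^*)/2$,

$$E\|f_\lambda-f^*\|^2\le C\inf_{0<\alpha\le1}\Big\{A(\alpha)+\frac{N(\alpha)+n\lambda J(f^*)}{n\alpha}\Big\}.$$

This bound does not deteriorate as $\lambda\downarrow0$. If the covariates are fixed, distinct and exactly observed, then $S$ is the identity and $R_n$ is of order one, as it must be.

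The next theorem says exactly when the likelihood alone singles out $f^*$.

THEOREM 2.3. *Let the records be iid, let $\mu$ be nonatomic, and assume A.2. Suppose that $b$ is finite on $\mathbb R$ and $\omega$ has at least two support points. The following are equivalent.*

*(a) For every $f^*\in\mathcal F$, $\ \sup\{\|f-f^*\|: f\in\mathcal F,\ \ell(f)\ge\ell(f^*)\}\to0$ in outer probability.*

*(b) The measure $\omega$ has at least three support points, and $Tv\ne0$ for every nonzero $v\in L^\infty(\mu)$.*

**Proof** See Appendix A. □

Theorem 2.2 follows from two lemmas, which are proved in Appendix A under A.1 and A.2. The first is a deterministic bound for $D$ in terms of $H$. The second bounds $H$ in terms of $D$.

LEMMA 2.4. *For all $\nu\in\mathcal R$ and $0<\alpha\le1$,*
$$D^2(\nu)\le C\,A(\alpha)^{1/2}\{D^2(\nu)+H^2(\nu)/\alpha\}^{1/2}.$$

LEMMA 2.5. *There is $Z$ as in Theorem 2.2 such that almost surely, for all $\nu\in\mathcal R$ and $0<\alpha\le1$,*
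$$H^2(\nu)\le8\{\ell(f^*)-\ell(\nu)\}+C\alpha D^2(\nu)+C\,\frac{N(\alpha)+Z}{n}.$$

**Proof of Theorem 2.2.** Let $U^2=D^2+H^2/\alpha$. By Lemma 2.5,

$$U^2\le C_1D^2+\frac8\alpha\{\ell(f^*)-\ell(\nu)\}+C\,\frac{N(\alpha)+Z}{n\alpha}.$$

By Lemma 2.4, $C_1D^2\le U^2/2+CA(\alpha)$. Together these give (2.2). For the last assertion take expectations, using $EZ\le4$ and $N(\alpha)\ge\log2$. □

**Remark 1.** The bound is stable under overdispersion. Suppose that the responses come from a relaxed function $\nu^*$ with mean $f^*$ and average variance $V=D^2(\nu^*)$. Then every maximizer over $\mathcal R$ satisfies $ED^2(\hat\nu)\le C(R_n+V)$. See Appendix A.

## 3. Unpenalized likelihood estimation (computation)

Partition $\mathscr T$ into finitely many cells $\mathcal X_j$ and put $\pi_{ij}=P_{w_i}(\mathcal X_j)$. Take $m\ge2$ equally spaced points $t_1,\dots,t_m$ of $\Theta$, including its endpoints. Consider relaxed functions that give mass $\nu_{jl}$ to $t_l$ throughout $\mathcal X_j$. Starting from $\nu^{(0)}_{jl}=1/m$, the EM iteration is

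$$\nu^{(k+1)}_{jl}=\frac{\nu^{(k)}_{jl}\,r_{jl}(\nu^{(k)})}{\sum_{l'}\nu^{(k)}_{jl'}\,r_{jl'}(\nu^{(k)})},\qquad r_{jl}(\nu)=\frac1n\sum_i\frac{\pi_{ij}\,p(y_i|t_l)}{p_\nu(y_i|w_i)}. \tag{3.1}$$

Cells with $\pi_{ij}=0$ for all $i$ are left unchanged. Let $\bar k_w$ be the conditional expectation of $k_w$ under $\mu$, given the partition.

THEOREM 3.1. *Assume A.1 and A.2. If*
$$\int\|k_w-\bar k_w\|^2\,\Pi(dw)\le1/n, \tag{3.2}$$
*$m\ge\sqrt n$ and $k\ge n\log m$, then $ED^2(\nu^{(k)})\le CR_n$.*

**Proof** See Appendix A. □

Partitions satisfying (3.2) exist by martingale convergence. The conditions do not involve $f^*$ and are all one-sided. The guarantee survives any refinement of the cells and any number of further iterations, so neither acts as a smoothing parameter.

## 4. Covariate measurement error (known design)

### 4.1. Ordinary smooth errors

Let $w_i=x_i+\varepsilon_i$ in $\mathbb R^d$. The $x_i$ are iid on $\mathscr T=[0,1]^d$ with a known density, also written $\mu$, that lies between $1/L$ and $L$. The errors are iid with known density $\varphi$ and are independent of the $(x_i,y_i)$. Then $w_i$ has density $\pi=\varphi*\mu$, and $k_w(x)=\varphi(w-x)/\pi(w)$.

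ASSUMPTION B.1. For some $\beta>d/2$, the Fourier transform satisfies $|\hat\varphi(\xi)|\asymp(1+|\xi|)^{-\beta}$ on $\mathbb R^d$. The density $\varphi$ is bounded away from zero on bounded sets. Outside some bounded set, its derivatives of order at most $\lceil\beta\rceil$ are continuous and bounded in modulus by a multiple of $\varphi$.

The Laplace density satisfies B.1 with $d=1$ and $\beta=2$.

Let $\|\cdot\|_s$ be the $L^2$-Sobolev norm of order $s$ on $\mathbb R^d$. Let $\mathcal F_s$ consist of those $f\in\mathcal F$ for which $f-t_0$ has an extension $F$ to $\mathbb R^d$ with $\|F\|_s+\|F\|_\infty\le L$. In Sections 4 and 5, constants may also depend on $s$, $L$, $d$ and the error law.

THEOREM 4.1. *Assume A.1 and B.1, and let $\hat f$ maximize $\ell$ over $\mathcal F$.*

*(a) For every $0<s\le\beta$,*
$$\sup_{f^*\in\mathcal F_s}E\|\hat f-f^*\|^2\le Cn^{-2s/(2s+2\beta+d)}.$$

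*(b) If $\mu$ is uniform and $s>0$, the maximal risk of every estimator over $\mathcal F_s$ is at least $cn^{-2s/(2s+2\beta+d)}$ for large $n$.*

*(c) If $\mu$ is uniform and $f^*\equiv t_0$, then $E\|\hat f-f^*\|^2\ge cn^{-2\beta/(4\beta+d)}$ for large $n$.*

**Proof** See Appendix B. □

For the uniform design this determines the maximal risk of $\hat f$ over every $\mathcal F_s$. The estimator is minimax, with no logarithmic loss, exactly when $s\le\beta$. We also show in Appendix B that (3.2) holds with polynomially many cells. Hence, given the cell probabilities, the rate in (a) is reached in polynomially many arithmetic operations.

### 4.2. Normal errors

Let $x_i\sim N(0,I_d)$ and $w_i=\varrho x_i+(1-\varrho^2)^{1/2}\varepsilon_i$, with independent standard normal $\varepsilon_i$ and known $0<\varrho<1$. Then $P_w=N(\varrho w,(1-\varrho^2)I_d)$, so this is also a Berkson model with normal design. Let $\mathcal C_s$ consist of those $f\in\mathcal F$ for which $f-t_0$ has Hölder norm of order $s$ at most $L$ on $\mathbb R^d$.

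THEOREM 4.2. *Assume A.1. For every $s>0$, the maximal risk over $\mathcal C_s$ of a maximizer of $\ell$ over $\mathcal F$ is of order $(\log n)^{-s}$, and so is the minimax risk.*

**Proof** See Appendix B. □

## 5. Covariate measurement error (unknown design)

Return to Section 4.1. Suppose we know only that $\mu$ belongs to a set $\mathcal P$ of densities on the cube, all lying between $1/L$ and $L$. Let $(\hat\mu,\hat f)$ come within $1/n$ of the supremum over $\mathcal P\times\mathcal F$ of

$$\frac1n\sum_i\log\int\varphi(w_i-x)\,p(y_i|f(x))\,\mu'(x)\,dx.$$

THEOREM 5.1. *Assume A.1 and B.1, and let $f^*\in\mathcal F_s$ with $0<s\le\beta$.*

*(a) If every member of $\mathcal P$ has an extension with $\|\cdot\|_s\le L$, then $E\|\hat f-f^*\|^2\le Cn^{-2s/(2s+2\beta+d)}$.*

*(b) With no smoothness condition on $\mathcal P$, $\ E\|\hat f-f^*\|^2\le Cn^{-2s/(2s+2\beta+d+sd/\beta)}$.*

**Proof** See Appendix B. □

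Part (a) includes smooth parametric design models and retains the known-design rate. In part (b) neither unknown function is smoothed. We do not claim that the exponent in (b) is optimal.

## 6. Missing covariate data

Let $x_i$ be uniform on $\{-1,1\}^d$. Suppose that each subject reveals only $r$ coordinates, chosen uniformly and independently of $(x_i,y_i)$. The unpenalized model has $2^d$ free parameters, and there are no complete cases when $r<d$.

COROLLARY 6.1. *Assume A.1, and suppose that $g(f^*)$ has no interactions of order above $k$, where $k\le r$. Then every unpenalized estimate satisfies*
$$ED^2(\hat\nu)\le C\,(2^rd^{2k}/n)^{1/3},$$
*with $C$ depending only on $\omega$ and $\Theta$.*

**Proof** A product of $j$ distinct coordinates is an eigenfunction of $S$. Its eigenvalue is the probability $\binom rj/\binom dj$ that all $j$ are revealed. Hence $\operatorname{tr}S=2^r$ and $A(\alpha)\le C\alpha d^k$. Apply Theorem 2.2 and (2.1) with $\alpha=(2^r/(nd^k))^{1/3}$. If this value exceeds one, the assertion is trivial. □

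For fixed $r$, a sample size polynomial in $d$ therefore suffices, although the estimator is not told that high-order interactions are absent.

## 7. Concluding remarks

Randomizing a covariate spreads the response distribution, and the amount of spread records the size of the regression function. The likelihood uses this information, whereas methods that invert only the conditional mean discard it.

Theorem 2.3 shows that the effect is absent for binary responses. Theorem 4.1(c) shows that it does not exploit smoothness beyond the order of the errors. We have also used a bounded range, a known dispersion up to Remark 1, and a known error law. Whether the range restriction can be dropped without changing the rates remains open, as does the optimal exponent in Theorem 5.1(b).

## Appendix A. Technical proofs

We write $W(y)$ for a function of the form $Ce^{C|y|}$, whose constant may change. Since $b$ is finite on $\mathbb R$, every power of $W$ is $\omega$-integrable. For $t\in\Theta$, the quantities $p$, $1/p$, $|\partial_tp|$ and $|\partial_t^2p|$ are at most $W(y)$. Let $M_l(t)=\int y^lp(y|t)\,\omega(dy)$.

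We use two facts about relaxed functions; see Balder (2000)[3]. The second goes back to Dvoretzky, Wald and Wolfowitz (1951)[10].

*Compactness.* The set $\mathcal R$ is weak-* compact in the dual of $L^1(\mu;C(\Theta))$.

*Purification.* Let $\mu$ be nonatomic and $h_1,\dots,h_m\in L^1(\mu;C(\Theta))$. For each $\nu\in\mathcal R$ there is $f\in\mathcal F$ with $\int h_l(x,f(x))\,d\mu=\iint h_l\,d\nu_x\,d\mu$ for all $l$.

**Proof of Proposition 2.1.** Each $p_\nu(y_i|w_i)$ is the linear functional of $\nu$ given by $h_i(x,t)=k_{w_i}(x)p(y_i|t)$, and it is at least $1/W(y_i)$. So $\ell$ is concave and weak-* continuous. Apply the two facts above. □

**Proof of Lemma 2.4.** We have $M_1=b'$ and $M_2=b''+b'^2$, so $M_2'=gM_1'$. The derivatives of $b$ are the cumulants of $y$, and therefore

$$\operatorname{Var}_t\{y^2-g(t)y\}=b''''+2(b'')^2-(b''')^2/b''=b''g'.$$

A polynomial of degree two cannot be constant on three points. Thus A.1 gives $g'>0$, which is the strict form of Pearson's inequality between kurtosis and skewness. It follows that, on every compact interval,

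$$B(t,t'):=M_2(t)-M_2(t')-g(t')\{M_1(t)-M_1(t')\}=\int_{t'}^t\{g(a)-g(t')\}b''(a)\,da\asymp(t-t')^2. \tag{A.1}$$

For $l=1,2$ put $v_l(x)=\int M_l\,d\nu_x-M_l(f^*(x))$. Integrating (A.1) with $t'=f^*(x)$ gives

$$cD^2\le\langle1,v_2\rangle-\langle g(f^*),v_1\rangle. \tag{A.2}$$

The $M_l$ are Lipschitz on $\Theta$. Also $Tv_l(w)=\int y^l(p_\nu-p_{f^*})(y|w)\,d\omega$. Factoring this difference of densities as a difference of squares and using Cauchy–Schwarz, we get

$$\|v_l\|\le CD,\qquad\|Tv_l\|\le CH. \tag{A.3}$$

In particular $\langle1,v_2\rangle=\int Tv_2\,d\Pi\le CH\le CA(\alpha)^{1/2}(H^2/\alpha)^{1/2}$. For any $h$ and $v$, Cauchy–Schwarz also gives

$$\langle h,v\rangle^2\le\alpha\langle h,(S+\alpha)^{-1}h\rangle\,\{\|v\|^2+\|Tv\|^2/\alpha\}, \tag{A.4}$$

with equality at $v=(S+\alpha)^{-1}h$. Apply this to $h=g(f^*)$ and $v=v_1$, and substitute in (A.2). □

Lemma 2.5 rests on an exponential inequality. Its proof uses Gaussian mixing, as in Abbasi-Yadkori, Pál and Szepesvári (2011)[1]. Its application uses the midpoint density for convex models, as in van de Geer (2000)[21].

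Let $\phi(a)=\frac12\log(1+a/2)$ for $a\ge-1$, and continue $\phi$ linearly with slope $1/2$ for $a<-1$. Both $\phi$ and $e^\phi$ are Lipschitz and continuously differentiable. Away from $a=-1$,

$$\phi''\ge-1/2,\qquad(e^\phi)''\le1/4. \tag{A.5}$$

LEMMA A.1. *Let $z_1,\dots,z_n$ be independent square integrable elements of a separable Hilbert space, and let $\Sigma=n^{-1}\sum_iE\,z_i\otimes z_i$. Put*
$$\Psi(u)=\sum_i\Big\{\phi(\langle z_i,u\rangle)+1-Ee^{\phi(\langle z_i,u\rangle)}\Big\},\qquad Y_\alpha=\sup_u\Big\{\Psi(u)-\frac{n\alpha}2\|u\|^2\Big\}.$$
*Then $Ee^{Y_\alpha/2}\le\det(I+\Sigma/\alpha)^{1/4}$ for every $\alpha>0$.*

**Proof of Lemma A.1.** Suppose first that the dimension $p$ is finite. Write $\Psi_\alpha(u)=\Psi(u)-n\alpha\|u\|^2/2$. Independence and $ae^{1-a}\le1$ give $Ee^{\Psi(u)}\le1$. Hence

$$\Lambda=(n\alpha/2\pi)^{p/2}\int e^{\Psi_\alpha(v)}\,dv$$

has $E\Lambda\le1$. Put $Q=\frac12\sum_iz_i\otimes z_i+\frac n4\Sigma$. By (A.5),

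$$\tfrac12\{\Psi_\alpha(u+v)+\Psi_\alpha(u-v)\}\ge\Psi_\alpha(u)-\tfrac12\langle v,(Q+n\alpha)v\rangle.$$

Center the integral defining $\Lambda$ at $u$, average over $\pm v$, and use convexity of the exponential. This yields, for every $u$,

$$\Lambda\ge e^{\Psi_\alpha(u)}\det\{I+Q/(n\alpha)\}^{-1/2}.$$

Taking the supremum over $u$ and applying Cauchy–Schwarz and Jensen's inequality, we obtain $Ee^{Y_\alpha/2}\le[E\det\{I+Q/(n\alpha)\}]^{1/4}$.

For a fixed positive definite matrix $G$ and a random vector $z$,

$$E\det(G+z\otimes z)=\det G\,\{1+\operatorname{tr}(G^{-1}E\,z\otimes z)\}\le\det(G+E\,z\otimes z).$$

Applying this conditionally to one $z_i$ at a time gives $E\det\{I+Q/(n\alpha)\}\le\det(I+\Sigma/\alpha)$.

In infinite dimension, project onto increasing finite dimensional subspaces with dense union. Projection does not increase the determinant. Since $\Psi$ is continuous, the suprema increase to $Y_\alpha$, and monotone convergence applies. □

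**Proof of Lemma 2.5.** For use in Section 5 we allow a bounded weight $q>0$ with $\int q\,d\mu=1$. Put

$$p_{q,\nu}(y|w)=\iint q(x)p(y|t)\,\nu_x(dt)\,P_w(dx).$$

This is a probability density with respect to $\Pi\otimes\omega$. Define $\ell(q,\nu)$ and $H(q,\nu)$ from it as before. We prove

$$H^2(q,\nu)\le8\{\ell(f^*)-\ell(q,\nu)\}+C\alpha\{D^2(\nu)+\|q-1\|^2\}+C\,\frac{N(\alpha)+Z}n. \tag{A.6}$$

The lemma is the case $q=1$. The proof has four steps.

(i) *A linear representation.* Let $\tau_k$, $k\ge0$, be the Chebyshev polynomials of $\Theta$, so that $|\tau_k|\le1$ and $|\tau_k'|\le Ck^2$ there. The entire function $\int e^{yt}\omega(dy)$ has no zeros in a complex neighborhood of $\Theta$. Bernstein's bound for the Chebyshev coefficients of an analytic function gives $\rho>1$ with

$$p(y|t)=\sum_kc_k(y)\tau_k(t),\qquad|c_k(y)|\le\rho^{-k}W(y).$$

In the Hilbert space $\bigoplus_{k\ge0}L^2(\mu)$ define $u=(u_k)$ and $z_i=(z_{ik})$ by

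$$u_k(x)=\frac{q(x)\int\tau_k\,d\nu_x-\tau_k(f^*(x))}{(k+1)^3},\qquad z_{ik}=\frac{(k+1)^3c_k(y_i)}{p_{f^*}(y_i|w_i)}\,k_{w_i}.$$

Then

$$\langle z_i,u\rangle=\frac{p_{q,\nu}(y_i|w_i)}{p_{f^*}(y_i|w_i)}-1,\qquad\|u\|^2\le C\{D^2(\nu)+\|q-1\|^2\}. \tag{A.7}$$

The $z_i$ are square integrable by A.2.

(ii) *The determinant.* For any $v=(v_k)$, Cauchy–Schwarz in $k$ gives

$$\langle v,\Sigma v\rangle=\iint\frac{\{\sum_k(k+1)^3c_k(y)\,Tv_k(w)\}^2}{p_{f^*}(y|w)}\,d\omega\,d\Pi\le C\sum_k\rho^{-k}\langle v_k,Sv_k\rangle.$$

By the min–max principle,

$$\log\det(I+\Sigma/\alpha)\le\sum_j\sum_k\log(1+C\rho^{-k}\kappa_j/\alpha)\le C_2N(\alpha).$$

To see the last step, put $a=\kappa_j/\alpha$. If $a\le1$, the inner sum is $O(a)$. If $a>1$, its first $O(1+\log a)$ terms are each $O(\log(1+a))$, and the rest sum to $O(1)$.

(iii) *Uniformity in $\alpha$.* Define

$$Z=\sup_{l\ge0}\{Y_{2^{-l}}-(C_2/2+2)N(2^{-l})\}_+.$$

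Lemma A.1, Markov's inequality and (2.1) give

$$P(Z>z)\le e^{-z/2}\sum_l(1+2^l)^{-1}\le2e^{-z/2}.$$

Both $Y_\alpha$ and $N(\alpha)$ are nonincreasing in $\alpha$, and $N(\alpha/2)\le4N(\alpha)$. Hence $Y_\alpha\le CN(\alpha)+Z$ for all $0<\alpha\le1$.

(iv) *Return to the likelihood.* Let $\bar p=(p_{q,\nu}+p_{f^*})/2$. Pointwise, $|\sqrt{p_{q,\nu}}-\sqrt{p_{f^*}}|\le4|\sqrt{\bar p}-\sqrt{p_{f^*}}|$. Thus

$$\frac1n\sum_i\{1-Ee^{\phi(\langle z_i,u\rangle)}\}=1-\iint\sqrt{\bar p\,p_{f^*}}\,d\omega\,d\Pi\ge\frac{H^2(q,\nu)}{32}.$$

Concavity of the logarithm gives $\phi(a)\ge\frac14\log(1+a)$ for $a>-1$. Consequently

$$\frac n4\{\ell(q,\nu)-\ell(f^*)\}+\frac n{32}H^2(q,\nu)\le\Psi(u)\le Y_\alpha+\frac{n\alpha}2\|u\|^2.$$

With (A.7) and step (iii), this is (A.6). □

**Proof of Remark 1.** Replace $p_{f^*}$, $M_l(f^*)$ and $\tau_k(f^*)$ by $p_{\nu^*}$, $\int M_l\,d\nu^*_x$ and $\int\tau_k\,d\nu_x^*$. Replace $D^2$ by $\tilde D^2=D^2+V$, and $A$ by $\tilde A=A+V$. Since

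$$\tilde D^2=\iiint(t-t')^2\,\nu_x(dt)\,\nu_x^*(dt')\,\mu(dx),$$

the bounds (A.3) and (A.7) remain valid. The right side of (A.2) gains a term $CV\le C\tilde A^{1/2}\tilde D$. Both lemmas, and hence Theorem 2.2, hold with these replacements. □

**Proof of Theorem 2.3.** Assume (b). Lemma 2.5 with $\alpha=n^{-1/2}$ and (2.1) show that $H^2(f)\le C(1+Z)n^{-1/2}$ whenever $\ell(f)\ge\ell(f^*)$. It remains to show that $H(f_k)\to0$ implies $D(f_k)\to0$ for any sequence in $\mathcal F$.

The corresponding functions $v_1$ are uniformly bounded, and $Tv_1\to0$ by (A.3). Each weak limit point is a bounded null vector of $T$, hence zero. Thus $\langle g(f^*),v_1\rangle\to0$. Also $\langle1,v_2\rangle\to0$, and (A.2) gives the claim.

Now suppose that (b) fails. We find $f^*$ and $\nu$ with $p_\nu=p_{f^*}$ and $D(\nu)>0$.

If $\omega$ has two support points, then $p(y|t)$ is affine in $M_1(t)$. Take $f^*\equiv t_0$, and let $\nu_x$ be the distribution on $\{t_-,t_+\}$ with $\int M_1\,d\nu_x=M_1(t_0)$.

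If $Tv=0$ with $v\ne0$ and $|v|\le1$, take $f^*=t_+$ on $\{v>0\}$ and $f^*=t_-$ elsewhere. Let $\nu_x$ give mass $1_{\{v(x)>0\}}-v(x)$ to $t_+$ and the rest to $t_-$.

In either case, purify $\nu$ with respect to the $n$ functions $k_{w_i}(x)p(y_i|t)$ and the function $(t-f^*(x))^2$. For every $n$ this almost surely gives $f\in\mathcal F$ with $\ell(f)=\ell(f^*)$ and $\|f-f^*\|=D(\nu)$. So (a) fails. □

**Proof of Theorem 3.1.** We first bound the optimization error by the telescoping argument of Csiszár and Tusnády (1984)[7]. Fix any relaxed function $\nu'$ of the discretized form. Put $\gamma_{jl}=\nu'_{jl}r_{jl}(\nu')$, and let $\lambda_j$ be the denominator in the update (3.1). Both $(\gamma_{jl})$ and $(\lambda_j\nu'_{jl})$ are probability vectors. Jensen's inequality, applied over $i$ within each $r_{jl}$, gives

$$\sum_{j,l}\gamma_{jl}\log\frac{r_{jl}(\nu^{(k)})}{r_{jl}(\nu')}\ge\ell(\nu')-\ell(\nu^{(k)}).$$

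Moreover $\sum\gamma_{jl}\log\{r_{jl}(\nu')/\lambda_j\}\ge0$, because it is the Kullback–Leibler divergence between those two vectors. Adding the two inequalities,

$$\sum_{j,l}\gamma_{jl}\log\big(\nu_{jl}^{(k+1)}/\nu_{jl}^{(k)}\big)\ge\ell(\nu')-\ell(\nu^{(k)}).$$

Summed over iterations, the left sides total at most $\log m$. Since EM does not decrease the likelihood, $\ell(\nu')-\ell(\nu^{(k)})\le(\log m)/k\le1/n$.

Let $f^\circ$ be $f^*$ rounded to the grid. On each cell take $\nu'$ to be the distribution of $f^\circ(x)$ under $\mu(\cdot|\mathcal X_j)$. Then $p_{\nu'}(y|w)=\langle\bar k_w,p(y|f^\circ)\rangle$, so

$$|p_{\nu'}(y|w)-p_{f^*}(y|w)|\le W(y)\{\|k_w-\bar k_w\|+1/m\}.$$

Bounding Kullback–Leibler divergence by $\chi^2$ divergence gives $E\{\ell(f^*)-\ell(\nu')\}\le C/n$. Now take expectations in (2.2) at $\nu=\nu^{(k)}$. □

## Appendix B. Derivation of the rates

LEMMA B.1. *In the setting of Section 4.1, $\|Tv\|\asymp\|v\mu\|_{-\beta}$, where $v\mu$ is extended by zero. Assumption A.2 holds, and $N(\alpha)\le C\alpha^{-d/(2\beta)}$. For $h$ defined on $\mathbb R^d$ and $0<s\le\beta$,*
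$$|\langle h,v\rangle|\le C\alpha^{s/(2\beta)}\|h\|_s\{\|v\|^2+\|Tv\|^2/\alpha\}^{1/2}. \tag{B.1}$$

**Proof of Lemma B.1.** We have $\|Tv\|^2=\int\{\varphi*(v\mu)\}^2/\pi$. Since $\pi\le L$, Plancherel's identity gives the lower bound. It also gives the upper bound for the integral over any fixed ball, on which $\pi\ge c$.

Choose the ball so large that, for $w$ outside it, the derivative bounds of B.1 hold on $w-[-2,2]^d$. On that set $\log\varphi$ is uniformly Lipschitz, so $\varphi\asymp\pi(w)$. Let $\chi$ be a smooth cutoff supported in $[-2,2]^d$ and equal to one on the unit cube. Then $\|\chi k_w\|_\beta\le C$, so $|Tv(w)|\le C\|v\mu\|_{-\beta}$ for these $w$. This proves the norm equivalence.

Restriction from the Sobolev space of order $\beta$ to $L^2([0,1]^d)$ has singular values $O(j^{-\beta/d})$ (Edmunds and Triebel, 1996[11]). By duality, $\kappa_j\le Cj^{-2\beta/d}$. Since $2\beta>d$, A.2 follows, and comparison with an integral bounds $N(\alpha)$.

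Finally, $|\langle h,v\rangle|\le\|h\|_s\|v\mu\|_{-s}$. Applying $a^{-s/\beta}\le1+1/a$ to $a=\alpha(1+|\xi|^2)^\beta$ gives (B.1). □

The same two cases for $w$ show that $\sup_w\|\chi k_w\|_\epsilon<\infty$ when $0<\epsilon<\min(1,\beta-d/2)$. Cubes of side $cn^{-1/(2\epsilon)}$ therefore satisfy (3.2), as claimed in Section 4.1.

We also use the following composition estimate (Bahouri, Chemin and Danchin, 2011[2], Theorem 2.87). If $\Phi$ is smooth, $s>0$ and $\|F\|_\infty\le L'$, then

$$\|\Phi(t_0+F)-\Phi(t_0)\|_s\le C(\Phi,s,L')\,\|F\|_s. \tag{B.2}$$

**Proof of Theorem 4.1.** (a) By (B.2), $g(f^*)$ has an extension with $\|\cdot\|_s\le C$. Then (B.1) and the equality case of (A.4) give $A(\alpha)\le C\alpha^{s/\beta}$. Apply Theorem 2.2 with $\alpha=n^{-2\beta/(2s+2\beta+d)}$.

(b) The alternatives must be hard to distinguish through the whole response distribution, and not just its mean. We arrange this with Prouhet–Thue–Morse signs.

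Let $r=\lceil\beta\rceil$, and let $h>0$ be such that $1/(2^rh)$ is an integer. Let $\Delta=\prod_{l=0}^{r-1}(I-\sigma_l)$, where $\sigma_l$ translates by $2^lh$ along the first axis. Its Fourier multiplier is at most $C\min(1,h|\xi|)^r$ in modulus, so

$$\|\Delta v\|_{-\beta}\le Ch^\beta\|v\|_0. \tag{B.3}$$

Divide the unit cube into $K\asymp h^{-d}$ rows, each made of $2^r$ cubes of side $h$ along the first axis. Let $\psi_j$ be a rescaled copy of a fixed nonzero smooth bump, bounded by one and supported inside the first cube of row $j$. Then $\Delta\psi_j$ is a sum of $2^r$ disjoint translates of $\pm\psi_j$. For $\theta\in\{-1,1\}^K$ and small $\delta>0$ put

$$f_\theta=t_0+\delta\sum_j\theta_j\Delta\psi_j,\qquad G_{y,j}=\frac{p(y|t_0+\delta\psi_j)-p(y|t_0-\delta\psi_j)}{2p(y|t_0)}.$$

On each small cube, split $p(y|f_\theta)$ into its even and odd parts in the perturbation. Applying $T$ gives

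$$\frac{p_{f_\theta}(y|w)}{p(y|t_0)}=1+e(w,y)+\sum_j\theta_jo_j(w,y),\qquad o_j(w,y)=T\Delta G_{y,j}(w). \tag{B.4}$$

Here $e$ does not depend on $\theta$, $|e|\le\delta^2W$, and $|G_{y,j}|\le\delta W$. The $G_{y,j}$ have disjoint supports of volume at most $h^d$. So Lemma B.1 and (B.3) give, for every $a\in\mathbb R^K$,

$$\int\Big\{\sum_ja_jo_j(w,y)\Big\}^2\Pi(dw)\le\delta^2h^{2\beta+d}\,W(y)\,|a|^2. \tag{B.5}$$

Changing one sign therefore changes the law of one observation by at most $C\delta^2h^{2\beta+d}$ in $\chi^2$ divergence.

Take $h\asymp n^{-1/(2s+2\beta+d)}$ and $\delta=\eta h^s$ with $\eta$ small. Interpolation between integer orders gives $\|f_\theta-t_0\|_s\le C\eta$, so $f_\theta\in\mathcal F_s$. Assouad's lemma (Tsybakov, 2009[20], Theorem 2.12) now bounds the minimax risk below by $cK\delta^2h^d\asymp h^{2s}$.

(c) Use the same family with $h\asymp n^{-1/(4\beta+d)}$ and $\delta=\eta h^\beta$. Under $f^*\equiv t_0$, the variables $w$ and $y$ are independent, and $e$ and the $o_j$ have mean zero. We claim that

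$$\sum_jo_j^2(w,y)\le\delta^2h^{2\beta}W(y),\qquad Eo_j^2\ge c\delta^2h^{2\beta+d}. \tag{B.6}$$

For the first bound, write $o_j=\{(\Delta\varphi)*G_{y,j}\}/\pi$. Cauchy–Schwarz gives

$$\sum_jo_j^2\le\delta^2h^dW(y)\,\pi(w)^{-2}\int_{[0,1]^d}(\Delta\varphi)^2(w-x)\,dx.$$

Inside the ball from Lemma B.1, use $\pi\ge c$ and $\|\Delta\varphi\|_0^2\le Ch^{2\beta-d}$, which follows from Plancherel's identity. Outside it, use $|\Delta\varphi(w-x)|\le Ch^r\pi(w)$.

For the second bound, note that $E(yo_j|w)=T\Delta v_j(w)$, where $v_j=\{M_1(t_0+\delta\psi_j)-M_1(t_0-\delta\psi_j)\}/2$. Thus

$$Eo_j^2\ge c\|\Delta v_j\|_{-\beta}^2\ge c\,\frac{(\int v_j\psi_j)^2}{\|\psi_j\|_\beta^2}\ge c\,\frac{\delta^2h^{2d}}{h^{d-2\beta}}.$$

Let $\zeta_j=\sum_io_j(w_i,y_i)$. By (B.5) and (B.6), $E\zeta_j^2\asymp\eta^2$ and $E\zeta_j^4\le C\eta^4$. Hölder's inequality gives $E|\zeta_j|\ge c\eta$.

Fix $W$ so that the ratio in (B.4) is at least $1/W(y)$. Let $o=(o_1,\dots,o_K)^T$ and $\Gamma=\sum_iW(y_i)(oo^T)(w_i,y_i)$. By (B.5), $\|E\Gamma\|_{op}\le C\eta^2$. By (B.6), the expected squared Frobenius norm of $\Gamma-E\Gamma$ is at most $Cn\delta^4h^{4\beta}\le C\eta^4$. Hence $E\|\Gamma\|_{op}\le C\eta^2$.

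Choose $\theta_j=\operatorname{sign}\zeta_j$, with either sign if $\zeta_j=0$. Since $\ell(\hat f)\ge\ell(f_\theta)$ and $\log(1+a)\ge a-a^2/(1+a)$,

$$nE\{\ell(\hat f)-\ell(f^*)\}\ge\sum_jE|\zeta_j|-2nE(We^2)-2K\,E\|\Gamma\|_{op}\ge K(c\eta-C\eta^2).$$

For a small fixed $\eta$ this is at least $c'K$. On the other hand, apply Lemma 2.5 with $\alpha=ah^{2\beta}$, for a constant $a$ and large $n$. It bounds the left side by

$$C\{nah^{2\beta}\,E\|\hat f-f^*\|^2+a^{-d/(2\beta)}K+1\}.$$

Taking $a$ large gives $E\|\hat f-f^*\|^2\ge cK/(nh^{2\beta})\asymp h^{2\beta}$. □

**Proof of Theorem 4.2.** The Hermite polynomials of total degree $j$ are eigenfunctions of $S$ with eigenvalue $\varrho^{2j}$, so A.2 holds. The function $g(f^*)$ has bounded Hölder norm of order $s$.

Fix an integer $r>s$ and let $K\ge2r$. Convolving $g(f^*)$ with a smooth higher-order kernel of width $K^{-1/2}$ gives a function $h$ with

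$$\|h-g(f^*)\|_\infty\le CK^{-s/2},\qquad\|\nabla^rh\|_\infty\le CK^{(r-s)/2}.$$

If $h_j$ is the Hermite component of $h$ of degree $j$, then

$$\sum_jj(j-1)\cdots(j-r+1)\|h_j\|^2=\|\nabla^rh\|^2.$$

So the components of $g(f^*)$ of degree above $K$ have total squared norm $O(K^{-s})$. Therefore $A(\alpha)\le C(\alpha\varrho^{-2K}+K^{-s})$. Take $\alpha=n^{-1/4}$ and $\varrho^{-2K}=n^{1/8}$. Theorem 2.2 and (2.1) give the upper bound.

For the lower bound let $f_\pm=t_0\pm\delta\cos(\xi x_1)$, where $(1-\varrho^2)\xi^2=\log n$ and $\delta=c\xi^{-s}$. These functions belong to $\mathcal C_s$, and $\|f_+-f_-\|^2\ge2\delta^2$.

The difference $p(y|f_+)-p(y|f_-)$ is periodic in $x_1$ and changes sign after half a period. Its Fourier series thus has no constant term, and its coefficients are at most $\delta W(y)$. The operator $T$ damps the $k$th harmonic by the factor $n^{-k^2/2}$. So the $\chi^2$ divergence between the two laws of one observation is at most $C\delta^2/n$. Le Cam's two-point bound completes the proof. □

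**Proof of Theorem 5.1.** Put $q=\hat\mu/\mu$, which lies between $L^{-2}$ and $L^2$. The joint log-likelihood ratio of $(\hat\mu,\hat f)$ to the truth is $\ell(q,\hat f)-\ell(f^*)$, and it is at least $-1/n$. Write

$$H=H(q,\hat f),\qquad\tilde D^2=\|\hat f-f^*\|^2+\|q-1\|^2.$$

By (A.6),

$$H^2\le C\{\alpha\tilde D^2+(N(\alpha)+Z)/n\}. \tag{B.7}$$

For $l=0,1,2$ let $v_l=qM_l(\hat f)-M_l(f^*)$. As in (A.3), $\|v_l\|\le C\tilde D$ and $\|Tv_l\|\le CH$. For any bounded $f'$, the definition of $B$ in (A.1) gives

$$\int qB(\hat f,f')\,d\mu-\int B(f^*,f')\,d\mu=\langle1,v_2\rangle-\langle g(f'),v_1\rangle+\langle(gM_1-M_2)(f'),v_0\rangle. \tag{B.8}$$

(a) Take $f'=f^*$. The left side of (B.8) is then at least $c\|\hat f-f^*\|^2$. Also $\|q-1\|^2\le L\langle\hat\mu-\mu,v_0\rangle$. Applying (B.1) and (B.2) to all four inner products gives

$$\tilde D^2\le C\alpha^{s/(2\beta)}(\tilde D^2+H^2/\alpha)^{1/2}.$$

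Combine this with (B.7) as in the proof of Theorem 2.2. The result is $E\tilde D^2\le C\{\alpha^{s/\beta}+N(\alpha)/(n\alpha)\}$. Choose $\alpha$ as in Theorem 4.1(a).

(b) Since $\tilde D\le C$, taking $\alpha=n^{-2\beta/(2\beta+d)}$ in (B.7) gives $EH\le Cn^{-\beta/(2\beta+d)}$.

Let $F$ be the extension of $f^*-t_0$. Define $f'-t_0$ by convolving $F$, at scale $h\le1$, with a kernel whose Fourier transform is smooth, even, compactly supported and equal to one near zero. Then

$$\|f'\|_\infty\le C,\qquad\|f'-f^*\|\le Ch^s,\qquad\|f'-t_0\|_\beta\le Ch^{s-\beta}.$$

By (B.2) and the norm equivalence in Lemma B.1, the right side of (B.8) is at most $Ch^{s-\beta}H$. Using (A.1) on an interval containing $\Theta$ and the range of $f'$, we obtain

$$\|\hat f-f^*\|^2\le C(h^{2s}+h^{s-\beta}H).$$

Take expectations and set $h^{s+\beta}=n^{-\beta/(2\beta+d)}$. □
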